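\documentclass{elsarticle}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\hx}{\mathbf{x}}
\newcommand{\hu}{\mathbf{u}}
\newcommand{\hw}{\mathbf{w}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\begin{frontmatter}

\title{A resampling technique to reduce the sample size in scenario-based control with i.i.d.\ disturbances and low-rank constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deori, Garatti and Prandini design an affine feedback policy and a relaxation of the state constraints through a cascade of two scenario programs. Their guarantee requires a number of disturbance trajectories that is quadratic in the control horizon. We show that a linear number suffices, up to logarithmic factors, if the same cascade is run on scenarios resampled from the data. We assume that the disturbance is i.i.d.\ in time, that the constraints are affine or second-order cone inequalities of bounded rank, and that there are at most linearly many relaxation variables. No moment, density or margin condition is needed. If the disturbance also has independent components, the dependence on the horizon is polylogarithmic. The proof rests on a new uniform bound for products of empirical distributions. We also show that the linear rate is optimal up to logarithms, and that quadratically many trajectories can be necessary if resampling is omitted or the disturbance law varies with time. The gain is asymptotic, and it concerns the amount of data, not the size of the programs.
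\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper studies how much data is needed to design a constrained controller for the linear system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad t=0,\dots,M-1,
\end{equation}
with state $x_t\in\RR^n$, input $u_t\in\RR^m$ and random disturbance $w_t\in\RR^{n_w}$. The state is measured and $B_w$ has full column rank, so that past disturbances are available to the affine policy \cite{GKM}
\begin{equation}\label{eq:policy}
u_t=\gamma_t+\sum_{s<t}\theta_{t,s}w_s .
\end{equation}
Convex constraints on inputs and states must hold jointly over the horizon with probability at least $1-\epsilon$.

Since this may be impossible, Deori, Garatti and Prandini \cite{DGP} relax the state constraints by a vector $h\in\RR^{p_y}$. They minimize first the relaxation and then the control cost, imposing the constraints on $N$ independent disturbance trajectories. Their main theorem certifies the result with confidence $1-\beta$ when $N$ is of order $(d+\ln(1/\beta))/\epsilon$, where
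\[
d=p_y+mM+mn_wM(M-1)/2
\]
is the number of design variables. The theorem requires no knowledge of the disturbance law. It therefore applies to recorded data, which is the setting we have in mind. However, the feedback gains make $N$ quadratic in $M$.

Our aim is to remove one factor $M$ when the disturbance is independent and identically distributed (i.i.d.) in time. We pool the $NM$ observed vectors, assemble scenarios from the pool at random, and solve the programs of \cite{DGP} on these scenarios. For affine constraints, and for second-order cone constraints of bounded rank, we prove that $d$ can then be replaced, up to logarithmic factors, by
\begin{equation}\label{eq:d1}
d_1=p_y+n+(m+n_w+mn_w)M .
\end{equation}
In fact, this amount of data determines the violation probability of every affine policy from every initial state, with an error of at most a prescribed fraction of $\epsilon$ for probabilities of order $\epsilon$. Hence the saving does not come from a more cautious design, and one data set can serve all the steps of a receding horizon scheme.

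A second contribution is a set of lower bounds, which already hold for affine constraints. No method returning a policy \eqref{eq:policy} and avoiding needless relaxation can use fewer than order $mn_wM/\epsilon$ trajectories in the worst case. The scheme of \cite{DGP} can need order $mn_wM^2/\epsilon$ trajectories even for i.i.d.\ disturbances. The same is true of every such method when the disturbances are independent but not identically distributed.

\subsection{Paper structure}

Earlier work is reviewed in Section~\ref{sec:bib}, and notation is fixed in Section~\ref{sec:not}. Section~\ref{sec:relax} recalls the relaxed problem and lists our assumptions. Section~\ref{sec:scheme} describes the resampling scheme and states the results, which are proved in Sections~\ref{sec:proof} and~\ref{sec:lower}. Section~\ref{sec:ex} evaluates the bounds on an example.

\subsection{Bibliographical remarks}\label{sec:bib}

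The theorem of \cite{DGP} extends the bound of Campi and Garatti \cite{CG08} to a cascade. For $p$ inequalities that are affine in the disturbance, the structural bound of Zhang et al.\ \cite{Zhang} replaces $d$ by $p(n_wM+1)$. This is linear in $M$ for the constraints of one time instant, but it is quadratic for a joint constraint over the horizon. A posteriori bounds \cite{GC22}, recently sharpened by Calafiore \cite{Cal26}, replace $d$ by the observed number of scenarios that determine the solution. All these results concern programs built on the observed trajectories themselves. By Theorem~\ref{th:lower}(iii), no analysis of such programs can give a subquadratic worst-case bound. Guarantees that are uniform in the initial state are obtained in \cite{Lor}, with a sample size at least proportional to the number of design variables.

Feasibility alone can be obtained from few data, by designing against a set that covers most disturbances \cite{MGL,SY} or by detuning a preliminary design on new samples \cite{FAST}. These methods do not guarantee a relaxation close to the smallest one compatible with the probabilistic constraint.

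Resampling from pooled data is Efron's bootstrap \cite{Efron}. The results closest to our Theorem~\ref{th:product} concern a product of $q$ empirical laws. Cai and Daskalakis \cite{CD} bound its error by adding up the errors of the factors; see also \cite{HMS}, where the relevant parameter is the VC dimension $v$ of the axis-parallel sections. This argument needs order $q^2v$ observations per factor. In our problem it gives $N$ of order $Md_1$, which is no better than \cite{DGP}. Guo et al.\ \cite{Guo} obtain a linear dependence on $q$ for laws with finite supports and for strongly monotone problems. We obtain a nearly linear dependence for arbitrary laws and intersections of low-rank convex sets. To our knowledge this is new.

The main step, Property~1 in Section~\ref{sec:proof}, generalizes Kane's bound on the average sensitivity of an intersection of halfspaces in the Boolean cube \cite{Kane}. From that work we take the idea of bounding a boundary by a correlation with sums of independent variables. Our use of outer normals is in the spirit of Ball's argument for Gaussian surface area \cite{Ball}, and the quantity in Property~2 is a relative of Talagrand's boundary measure \cite{Tal}.

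\subsection{Compact notation}\label{sec:not}

Let $\hx$, $\hu$ and $\hw$ stack $x_1,\dots,x_M$, $u_0,\dots,u_{M-1}$ and $w_0,\dots,w_{M-1}$. For fixed matrices $\mathbf F,\mathbf G,\mathbf H$, equations \eqref{eq:sys} and \eqref{eq:policy} read
\[
\hx=\mathbf Fx_0+\mathbf G\hu+\mathbf H\hw,\qquad \hu=\Gamma+\Theta\hw,
\]
where $\Theta$ is strictly block lower triangular. The vector $\lambda$ contains the free entries of $\Gamma$ and $\Theta$, and a \emph{design} is a pair $(\lambda,h)$ with $h\ge0$. Given vector-valued convex functions $f$ and $g$, let
\[
F(x_0,\lambda,h)=\{\hw:\ f(\hu)\le0,\ g(\hx,\hu)\le h\}.
\]
The law of $\hw$ is $\PP$, and $V(x_0,\lambda,h)=\PP\{\hw\notin F(x_0,\lambda,h)\}$ is the violation probability. We drop $x_0$ when it is fixed. As usual, events involving optimizers or suprema are taken to be measurable.

\section{The relaxed problem}\label{sec:relax}

Let $L(h)$ measure the relaxation, with its minimum at $h=0$, and let $J(\lambda)$ be the control cost. Designs are ranked by $L$, and ties are ranked by $J$. The goal is the best design with $V\le\epsilon$. Given scenarios $\hw^{(1)},\dots,\hw^{(R)}$, the cascade of \cite{DGP} is
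\begin{subequations}\label{eq:cascade}
\begin{align}
&\min_{\lambda,\;h\ge0}L(h)&&\text{subject to: }\ \hw^{(k)}\in F(\lambda,h),\quad k=1,\dots,R,\label{eq:first}\\
&\min_{\lambda}J(\lambda)&&\text{subject to: }\ \hw^{(k)}\in F(\lambda,h^\star),\quad k=1,\dots,R,
\end{align}
\end{subequations}
where $h^\star$ solves the first program. The solution of the second is $\lambda^\star$.

We suppose throughout that the cascade is well posed. That is, $L$ and $J$ are strictly convex with bounded level sets, some $\hu$ has $f(\hu)<0$, and the minimum in \eqref{eq:first} is attained. The last condition is automatic for polyhedral constraints.

Theorem~1 of \cite{DGP} states the following. If the scenarios are drawn independently from any law $\mathbb Q$, then the event $\mathbb Q\{\hw\notin F(\lambda^\star,h^\star)\}>\epsilon$ has probability at most
\begin{equation}\label{eq:binom}
\mathcal B(R,d,\epsilon)=\sum_{i=0}^{d-1}\binom Ri\epsilon^i(1-\epsilon)^{R-i}.
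\end{equation}

We add two assumptions that are not made in \cite{DGP}, although the example studied there satisfies both.

\begin{assumption}\label{as:iid}
The vectors $w_0,\dots,w_{M-1}$ are i.i.d. Their common law is arbitrary and need not be known.
\end{assumption}

\begin{assumption}\label{as:rank}
Each component of $f$ and $g$ is a maximum of finitely many \emph{pieces} $\varphi(Cz)+c^Tz$, where $z=(\hx,\hu)$, $C$ has $r$ rows, and $\varphi:\RR^r\to\RR$ is convex. There are $p$ pieces in total.
\end{assumption}

We call $r$ the rank, and $r=0$ means that all pieces are affine. A piece is \emph{conic} if $\varphi(y)=\|y+y_0\|_2+c_0$, which includes the affine case. Polyhedral constraints have $r=0$ even if they couple different time instants. Convex constraints that each involve one time instant have $r\le n+m$. Bounds on the $1$-, $2$- or $\infty$-norm of an input or an output give conic pieces.

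\section{Resampling-based resolution scheme}\label{sec:scheme}

The data are $N$ independent trajectories with law $\PP$. The scheme has three steps.
\begin{enumerate}
\item Put the $K=NM$ observed vectors in one list.
\item Form a scenario by drawing $M$ entries of the list, one after the other, uniformly and without replacement. Repeat this independently $R$ times, always starting from the full list.
\item Solve \eqref{eq:cascade} on these $R$ scenarios.
\end{enumerate}
Let $\widetilde\PP$ be the law of one resampled scenario given the data, and let $\widetilde V$ be the violation probability under $\widetilde\PP$.

\subsection{Probabilistic guarantees for the resampled solution}

Throughout, we write
\begin{equation}\label{eq:kappa}
\kappa=1+\ln p+(3r+1)\ln K .
\end{equation}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:iid} and~\ref{as:rank} hold with conic pieces. Fix $\epsilon,\beta\in(0,1)$ and $\delta\in(0,1/2]$, and suppose that
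\begin{equation}\label{eq:N}
N\ge\frac{144\,\kappa\log_2^2(16M)}{\delta^2\epsilon}
\Big(2d_1\log_2(64ep)\ln(2K+1)+\ln\frac{32M}{\beta}\Big).
\end{equation}
\begin{itemize}
\item[(a)] With confidence at least $1-\beta/2$, simultaneously for all $x_0$, $\lambda$ and $h$,
\[
\Big|\sqrt{V(x_0,\lambda,h)}-\sqrt{\widetilde V(x_0,\lambda,h)}\Big|\le\frac{\delta\sqrt\epsilon}{2}.
\]
On this event,
\begin{equation}\label{eq:sandwich}
\{V\le(1-2\delta)\epsilon\}\subseteq\{\widetilde V\le(1-\delta)\epsilon\}\subseteq\{V\le\epsilon\}.
\end{equation}
\item[(b)] If $\mathcal B(R,d,(1-\delta)\epsilon)\le\beta/2$, then $V(\lambda^\star,h^\star)\le\epsilon$ with confidence at least $1-\beta$. This remains true if $x_0$, $L$ and $J$ depend on the $N$ observed trajectories.
\item[(c)] For fixed $x_0$ and any fixed design $(\lambda,h)$, the solution $(\lambda^\star,h^\star)$ ranks at least as well as $(\lambda,h)$ with probability at least $(1-V(\lambda,h))^R$.
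\end{itemize}
\end{theorem}

\emph{Proof:} given in Section~\ref{sec:proof}. \\

The right-hand side of \eqref{eq:N} depends on $N$ only through logarithms. The condition is therefore met by some
\[
N=\widetilde O\Big(\frac{(r+1)\,(d_1+\ln(1/\beta))}{\delta^2\epsilon}\Big),
\]
where $\widetilde O$ hides powers of $\ln p$ and of the logarithm of its argument. The dimension $d$ affects only $R$, which costs computation but no data.

Part (c) is the bound that one has for $R$ independent scenarios from $\PP$. In particular, $h^\star=0$ almost surely if some affine policy satisfies the original constraints almost surely. The inclusions \eqref{eq:sandwich} say more about the information in the data. A best design subject to $\widetilde V\le(1-\delta)\epsilon$ is feasible at level $\epsilon$, and it ranks at least as well as every design that is feasible at level $(1-2\delta)\epsilon$. We do not claim that this best design is easy to compute.

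In a receding horizon implementation, the current state depends on the data through earlier inputs. The event in (a) covers all such states. Only the resampling has to be repeated at each step, and its failure probability is controlled by $R$ alone.

Independence within $w_t$ gives a further reduction, and it removes the restriction to conic pieces.

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:iid} and~\ref{as:rank} hold with arbitrary convex pieces, and let the $n_w$ components of $w_t$ be independent. In step 2, draw every scalar entry of a scenario independently, with replacement, from the $K$ observed values of the same component. Then parts (a) and (b) of Theorem~\ref{th:main} hold with \eqref{eq:N} replaced by
\begin{equation}\label{eq:Ncor}
N\ge\frac{100\,n_w\kappa\log_2^2(16n_wM)}{\delta^2\epsilon}
\Big(2\ln(2K+1)+\ln\frac{32n_wM}{\beta}\Big).
\end{equation}
\end{corollary}

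Both results follow from a statement about product measures. Let $\xi=(\xi_1,\dots,\xi_q)$ be a vector divided into $q$ blocks. An \emph{$i$-section} of a set $F$ is the set of values of $\xi_i$ for which $\xi\in F$, when the other blocks are held fixed.

\begin{theorem}\label{th:product}
Let $\mathcal F$ be a family of sets of the form $F=\{G\le0\}$, with
\[
G(\xi)=\max_{j\le p}\big[\varphi_j(C_j\xi)+c_j^T\xi\big],\qquad \varphi_j:\RR^r\to\RR\ \text{convex},
\]
where $\varphi_j,C_j,c_j$ may depend on $F$. Suppose that, for each $i$, the class of all $i$-sections of members of $\mathcal F$ has VC dimension at most $v$. Let $P=\prod_iP_i$ be any product law. Let $\widehat P=\prod_i\widehat P_i$, where $\widehat P_i$ is the empirical law of $K$ independent draws from $P_i$. The samples used for different $i$ may be dependent, or even equal. Then, with probability at least $1-\beta$,
\[
\sup_{F\in\mathcal F}\Big|\sqrt{P(F^c)}-\sqrt{\widehat P(F^c)}\Big|
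\le5\log_2(16q)\sqrt{\frac{q\kappa\Lambda}{K}},
\]
where $\kappa$ is as in \eqref{eq:kappa} and $\Lambda=v\ln(2K+1)+\ln(16q/\beta)$.
\end{theorem}

\emph{Proof:} given in Section~\ref{sec:proof}, together with that of Corollary~\ref{cor}.

\subsection{Lower bounds on the sample size}

A \emph{method} is any rule, possibly randomized, that maps $N$ observed trajectories to a design.

\begin{theorem}\label{th:lower}
Let $m,k\ge1$, $n=n_w=2k+1$, $\epsilon\le1/64$, and let $M\ge6$ be even. There are a control problem with $p_y=1$ and $4km(M-1)$ affine pieces, and two finite families of laws $\mathcal P_{\rm iid}\subset\mathcal P_{\rm ind}$, with the following properties. The $w_t$ are independent under each law in $\mathcal P_{\rm ind}$, and i.i.d.\ under each law in $\mathcal P_{\rm iid}$. Under each of these laws, some $\lambda$ has $V(\lambda,0)=0$. Yet, in each case below, there is a law in the stated family under which the returned design has $h\ge1$ or $V>\epsilon$ with probability at least $1/5$:
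\begin{itemize}
\item[(i)] any method, the family $\mathcal P_{\rm iid}$, and $N\le kmM/(320\epsilon)$;
\item[(ii)] any method, the family $\mathcal P_{\rm ind}$, and $N\le kmM^2/(320\epsilon)$;
\item[(iii)] the cascade \eqref{eq:cascade} solved directly on the $N$ observed trajectories, the family $\mathcal P_{\rm iid}$, and $N\le kmM^2/(320\epsilon)$.
\end{itemize}
\end{theorem}

\emph{Proof:} given in Section~\ref{sec:lower}. \\

For this problem $r=0$ and $d_1$ is of order $kmM$. Thus (i) shows that, for fixed $\delta$ and $\beta$, the dependence of Theorem~\ref{th:main} on $m$, $n_w$, $M$ and $\epsilon$ is optimal up to logarithms. Case (ii) shows that independence alone cannot replace Assumption~\ref{as:iid}, and (iii) shows that the resampling step cannot be omitted. We do not know whether Theorem~\ref{th:main}(b) extends to arbitrary convex constraints.

\section{Proof of Theorems~\ref{th:main} and~\ref{th:product}}\label{sec:proof}

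We begin with Theorem~\ref{th:product}. The plan is to move from $P$ to $\widehat P$ along a path of product measures. The probability of $F$ changes mainly through sections that are neither almost empty nor almost full, and convexity makes such sections rare.

Fix $F=\{G\le0\}\in\mathcal F$ and any product law $Q=\prod_iQ_i$, and put $\mu=Q(F^c)$. Consider the $i$-section of $F$ through $\xi$ and its complement, and let $\nu_i(\xi)\in[0,1/2]$ be the smaller of their $Q_i$-probabilities. For an integer $k\ge2$, define
\[
S_k=\sum_{i=1}^q\EE_Q\big[1-\nu_i^k-(1-\nu_i)^k\big],\qquad \Pi_k=p\,(qk^2)^r .
\]
We use three properties, with the convention $0\ln(1/0)=0$.
\begin{itemize}
\item[1.] For all $k\ge2$ and $\tau\in(0,1]$,
\begin{equation}\label{eq:P1}
S_k\le\frac k\tau\,\mu\ln\frac{\Pi_k}{\mu}+1.1\,q\tau\mu .
\end{equation}
\item[2.] If $q/K\le b\le1$, then
\begin{equation}\label{eq:P2}
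\sum_{i=1}^q\EE_Q\sqrt{\nu_i}\le(2.2\log_2q+8)\sqrt{q\kappa(\mu+b)} .
\end{equation}
\item[3.] Let $a=4\Lambda/K$. With probability at least $1-\beta$, for every $i$ and every set $E$ that is an $i$-section of a member of $\mathcal F$, or the complement of one,
\begin{equation}\label{eq:P3}
\Big|\sqrt{P_i(E)}-\sqrt{\widehat P_i(E)}\Big|\le\sqrt a .
\end{equation}
\end{itemize}

\noindent{\it Proof of Property 1}\\

For each $i$, draw $y_{i1},\dots,y_{ik}$ from $Q_i$, with all draws independent. We first hold these values fixed. For $I\in\{1,\dots,k\}^q$, put $y(I)=(y_{1I_1},\dots,y_{qI_q})$, and call $I$ \emph{outer} if $G(y(I))>0$. An \emph{$i$-line} is a set of $k$ multi-indices that differ only in position $i$. It is \emph{mixed} if some, but not all, of its elements are outer.

Let $\hat\mu$ be the fraction of multi-indices that are outer. Let $\hat S$ be the sum over $i$ of the fraction of $i$-lines that are mixed. Averaging over the draws gives $\EE\hat\mu=\mu$ and $\EE\hat S=S_k$.

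For each $I$, choose a piece $j$ attaining the maximum in $G(y(I))$, and a subgradient $\zeta$ of $\varphi_j$ at $C_jy(I)$. The vector $\omega(I)=c_j+C_j^T\zeta$ is then a subgradient of $G$ at $y(I)$. In particular, for $I$ and $I'$ on the same $i$-line,
\begin{equation}\label{eq:sub}
G(y(I'))-G(y(I))\ge\omega_i(I)^T\big(y_{iI'_i}-y_{iI_i}\big),
\end{equation}
where $\omega_i$ denotes the $i$-th block of $\omega$.

For any vector $\omega$, let $\mathrm{top}_i(\omega)$ be the largest index $\ell$ that maximizes $\omega_i^Ty_{i\ell}$, and let $\mathrm{bot}_i(\omega)$ be the smallest index that minimizes it. These two indices are distinct, since $k\ge2$. On a given $i$-line, call $I$ a \emph{top} if $I_i=\mathrm{top}_i(\omega(I))$, and a \emph{bottom} if $I_i=\mathrm{bot}_i(\omega(I))$. Inequality \eqref{eq:sub} has three consequences.
\begin{itemize}
\item \emph{A line with an outer element has an outer top.} Among the maximizers of $G$ on the line, take the one, $I$, with the largest $I_i$. It is outer. If the right-hand side of \eqref{eq:sub} is nonnegative for some $I'$, then it is zero and $I'$ also maximizes $G$, so that $I'_i\le I_i$. Hence $I$ is a top.
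\item \emph{A mixed line has no outer bottom.} If $I$ is outer and $I'$ is not, the right-hand side of \eqref{eq:sub} is negative.
\item \emph{A line has at most one bottom.} If $I$ and $I'$ are bottoms, the right-hand side of \eqref{eq:sub} is nonnegative, and it remains so when $I$ and $I'$ are exchanged. Adding the two inequalities shows that both right-hand sides vanish. The tie rule then gives $I_i\le I'_i$ and $I'_i\le I_i$.
\end{itemize}
On every line, the number of outer tops minus the number of outer bottoms is therefore nonnegative, and it is at least one if the line is mixed. Define
\[
T(I,\omega)=\sum_{i=1}^q\big(\ind\{I_i=\mathrm{top}_i(\omega)\}-\ind\{I_i=\mathrm{bot}_i(\omega)\}\big),
\]
and let $\EE_I$ denote the uniform average over $I$. There are $k^{q-1}$ lines in each direction, so summing over all lines gives
\begin{equation}\label{eq:div}
\hat S\le k\,\EE_I\big[\ind\{I\text{ outer}\}\,T(I,\omega(I))\big].
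\end{equation}

Next we count the functions $T(\cdot,\omega)$ that can occur. The vectors $\omega(I)$ lie in $p$ affine subspaces of dimension at most $r$. The function $T(\cdot,\omega)$ is determined by the signs, in $\{-,0,+\}$, of the $s=q\binom k2$ forms $\omega_i^T(y_{i\ell}-y_{i\ell'})$. By the standard count of the faces of a hyperplane arrangement, $s$ affine functions on $\RR^r$ have at most $\sum_{l\le r}2^l\binom sl\le(2s+1)^r$ sign patterns. Since $2s+1\le qk^2$, at most $\Pi_k$ functions occur.

For fixed $\omega$ and uniform $I$, the $q$ terms of $T(I,\omega)$ are independent. Each equals $1$ with probability $1/k$, equals $-1$ with probability $1/k$, and is zero otherwise. As $2(\cosh\tau-1)\le1.1\tau^2$ for $\tau\le1$, summing over the possible functions yields
\[
\EE_I\,e^{\tau T(I,\omega(I))}\le\Pi_k\exp(1.1\,q\tau^2/k).
\]
If $\hat\mu>0$, Jensen's inequality gives
\[
\tau\,\EE_I\big[T(I,\omega(I))\mid I\text{ outer}\big]\le\ln\frac{\Pi_k}{\hat\mu}+\frac{1.1\,q\tau^2}{k}.
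\]
Together with \eqref{eq:div}, this proves \eqref{eq:P1} with $\hat S$ and $\hat\mu$ in place of $S_k$ and $\mu$. That inequality is trivial when $\hat\mu=0$. Its right-hand side is concave in $\hat\mu$, so averaging over the draws proves \eqref{eq:P1}. \qed\\

\noindent{\it Proof of Property 2}\\

In this proof $k$ ranges over $4,8,16,\dots$. For $\nu\in(0,1/2]$, let $k_1$ be the first such $k$ with $\nu\ge1/k$. Then $\nu\le2/k_1$, and hence
\[
\sqrt\nu\le\sqrt{2/k_1}=(\sqrt2-1)\sum_{k\ge k_1}k^{-1/2}.
\]
For $k\ge k_1$ we have $1-\nu^k-(1-\nu)^k\ge1-\frac1{16}-\frac1e>0.569$. It follows that
\begin{equation}\label{eq:dyadic}
\sum_i\EE_Q\sqrt{\nu_i}\le0.73\sum_kk^{-1/2}S_k .
\end{equation}

Put $\bar\mu=\mu+b\le2$, $X=\sqrt{q\kappa\bar\mu}$ and $k_0=q/(\kappa\bar\mu)$. The assumption on $b$ gives $q\le K$ and $k_0\le K$. For $k\le k_0$ we thus have $\Pi_k\le pK^{3r}$, and
\[
\mu\ln\frac{\Pi_k}\mu=\mu\ln(K\Pi_k)+\mu\ln\frac1{K\mu}\le\kappa\mu+\frac1K\le\kappa\bar\mu .
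\]
Property~1 then gives $S_k\le\bar\mu(k\kappa/\tau+1.1q\tau)$ for $k\le k_0$. We split the sum in \eqref{eq:dyadic} into three ranges.
\begin{itemize}
\item For $k\le\min\{k_0,q/\kappa\}$, take $\tau=\sqrt{k\kappa/q}$. Each term is at most $2.1\bar\mu\sqrt{q\kappa}\le3X$, and there are at most $\log_2q$ terms.
\item For $q/\kappa<k\le k_0$, take $\tau=1$. Each term is at most $2.1\bar\mu\kappa\sqrt k$. The total is at most $2.1(2+\sqrt2)\bar\mu\kappa\sqrt{k_0}\le7.2X$.
\item For $k>k_0$, use $S_k\le q$. The total is at most $(2+\sqrt2)q/\sqrt{k_0}\le3.5X$.
\end{itemize}
Since $0.73\,(3\log_2q+10.7)\le2.2\log_2q+8$, we obtain \eqref{eq:P2}. \qed\\

\noindent{\it Proof of Property 3}\\

We use the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem~5.1]{BBL}. For a class of sets that induces at most $\mathcal N$ subsets on any $2K$ points, each of the events
\[
\exists E:\ P_i(E)-\widehat P_i(E)>\sqrt{aP_i(E)},\qquad
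\exists E:\ \widehat P_i(E)-P_i(E)>\sqrt{a\widehat P_i(E)}
\]
has probability at most $4\mathcal Ne^{-Ka/4}$. For the $i$-sections and their complements, Sauer's lemma gives $\mathcal N\le2(2K+1)^v$. Each event therefore has probability at most $\beta/(2q)$. Outside the union of these $2q$ events, \eqref{eq:P3} holds, because $\sqrt x-\sqrt y\le(x-y)/\sqrt x$ for $x>y\ge0$. \qed\\

\noindent{\it Conclusion of the proof of Theorem~\ref{th:product}}\\

Put $b=qa\ge q/K$. The bound to be proved equals $2.5\log_2(16q)\sqrt{b\kappa}$. It is trivial if $b>1$, so assume $b\le1$. Fix samples for which \eqref{eq:P3} holds. The rest of the argument is deterministic, which is why dependence among the samples does not matter.

Fix $F\in\mathcal F$. For $s\in[0,1]$, let
\[
Q_i^s=(1-s)P_i+s\widehat P_i,\qquad Q^s=\prod_iQ_i^s,\qquad \mu(s)=Q^s(F^c).
\]
The function $\mu(s)$ is a polynomial. As in the Margulis--Russo formula, the product rule gives
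\[
\mu'(s)=\sum_i\EE_{Q^s}\big[P_i(E_i(\xi))-\widehat P_i(E_i(\xi))\big],
\]
where $E_i(\xi)$ is the $i$-section of $F$ through $\xi$. Since $\min\{P_i(E),\widehat P_i(E)\}\le Q_i^s(E)$, inequality \eqref{eq:P3} implies
\[
|P_i(E)-\widehat P_i(E)|\le\sqrt a\,\Big(2\sqrt{Q_i^s(E)}+\sqrt a\Big).
\]
Apply this to $E_i(\xi)$ or to its complement, whichever has the smaller $Q_i^s$-probability. Property~2, with $Q=Q^s$, then yields
\[
|\mu'(s)|\le b+2\sqrt a\sum_i\EE_{Q^s}\sqrt{\nu_i}
\le(4.4\log_2q+17)\sqrt{b\kappa\,(\mu(s)+b)} .
\]
The derivative of $\sqrt{\mu(s)+b}$ is thus at most $(2.2\log_2q+8.5)\sqrt{b\kappa}$ in absolute value. Integrating, and using $0\le\sqrt{\mu+b}-\sqrt\mu\le\sqrt b$, we find
\[
\big|\sqrt{\mu(1)}-\sqrt{\mu(0)}\big|\le(2.2\log_2q+9.5)\sqrt{b\kappa}\le2.5\log_2(16q)\sqrt{b\kappa}.
\]
This holds for every $F\in\mathcal F$, as required. \qed\\

\noindent{\it Proof of Theorem~\ref{th:main}}\\

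Let $\mathcal F$ consist of all the sets $F(x_0,\lambda,h)$, with blocks $w_0,\dots,w_{M-1}$. Since $z=(\hx,\hu)$ is affine in $\hw$, these sets have the form required by Theorem~\ref{th:product}.

A section involves only one block column of $\Theta$. To see this, fix $t$ and write $\hw=\bar\hw+\mathbf E_ty$, where block $t$ of $\bar\hw$ is zero and $\mathbf E_t$ inserts $y$ in that block. With $\bar\hu=\Gamma+\Theta\bar\hw$ and $\Theta_t=\Theta\mathbf E_t$, we have
\[
\hu=\bar\hu+\Theta_ty,\qquad \hx=\mathbf Fx_0+\mathbf G\hu+\mathbf H(\bar\hw+\mathbf E_ty).
\]
The section is thus specified by $(h,x_0,\bar\hu,\bar\hw,\Theta_t)$, which has at most $d_1$ entries. A conic inequality is equivalent to one linear and one quadratic inequality in $(z,h)$. Hence membership of $y$ is decided by $2p$ polynomial inequalities of degree at most $4$ in $y$ and the parameters.

Goldberg and Jerrum \cite[Theorem~2.2]{GJ} proved the following. If a class has $l$ real parameters, and membership is a Boolean formula in $s$ polynomial inequalities of degree at most $\Delta$, then its VC dimension is at most $2l\log_2(8e\Delta s)$. We may therefore take $v=2d_1\log_2(64ep)$.

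By Assumption~\ref{as:iid}, the list is a sample of size $K=NM$ from the law of every block. Let $\widehat V$ be the violation probability when the $M$ entries are drawn with replacement. Apply Theorem~\ref{th:product} with $q=M$ and with $\beta/2$ in place of $\beta$. With confidence $1-\beta/2$, uniformly in $(x_0,\lambda,h)$,
\[
\big|\sqrt V-\sqrt{\widehat V}\big|\le5\log_2(16M)\sqrt{\kappa\Lambda/N},
\]
where $\Lambda$ is the expression in parentheses in \eqref{eq:N}.

Drawing without replacement is the same as drawing with replacement and conditioning on distinct indices. An index is repeated with probability at most $M^2/(2K)=M/(2N)$. Therefore $|\widehat V-\widetilde V|\le M/(2N)\le\kappa\Lambda/N$, and by \eqref{eq:N},
\[
\big|\sqrt V-\sqrt{\widetilde V}\big|\le6\log_2(16M)\sqrt{\kappa\Lambda/N}\le\delta\sqrt\epsilon/2 .
\]
The inclusions \eqref{eq:sandwich} follow from $\sqrt{1-2\delta}+\delta/2\le\sqrt{1-\delta}\le1-\delta/2$. This proves (a).

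Given the data, $x_0$, $L$ and $J$ are fixed, and the $R$ scenarios are independent with law $\widetilde\PP$. By \eqref{eq:binom} with $\mathbb Q=\widetilde\PP$, we have $\widetilde V(\lambda^\star,h^\star)\le(1-\delta)\epsilon$ except with probability $\beta/2$. Combining this with \eqref{eq:sandwich} proves (b).

For (c), note that any $M$ entries of the list with distinct indices form a trajectory with law $\PP$. Thus $\EE\widetilde V(\lambda,h)=V(\lambda,h)$. By Jensen's inequality, $(\lambda,h)$ satisfies all the scenarios with probability $\EE(1-\widetilde V)^R\ge(1-V)^R$. In that case $L(h^\star)\le L(h)$. If equality holds, strict convexity gives $h=h^\star$, and then $J(\lambda^\star)\le J(\lambda)$. \qed\\

\noindent{\it Proof of Corollary~\ref{cor}}\\

Take the $q=n_wM$ scalar entries of $\hw$ as blocks. The sections of a convex set are now intervals, so $v=2$. The resampling law is exactly $\widehat P$, and $q/K=n_w/N$. Theorem~\ref{th:product}, with $\beta/2$ in place of $\beta$, and \eqref{eq:Ncor} give (a). Part (b) follows as above. \qed

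\section{Proof of Theorem~\ref{th:lower}}\label{sec:lower}

In the construction, a rare disturbance rotates in the state space and, after a certain delay, prescribes the sign of one input. An affine policy cannot be prepared for both signs, so the correct one has to be learned from the data.\\

\noindent{\it The control problem}\\

Write a vector of $\RR^{2k+1}$ as $(\zeta_1,\dots,\zeta_k,\rho)\in\mathbb C^k\times\RR$. Put $\psi=2\pi/(4mM)\le\pi/12$ and $\alpha=4m\psi$. The matrix $A$ multiplies each $\zeta_j$ by $e^{\ii\alpha}$ and leaves $\rho$ unchanged. Take $B=0$, $B_w=I$, $x_0=0$, $L(h)=h^2$ and $J(\lambda)=\|\lambda\|_2^2$. There is no constraint $f$.

For $1\le j\le k$, $1\le i\le m$ and $c\in\{0,1,2,3\}$, define the linear form
\[
D_{jic}(x)=\rho-\mathrm{Re}\big(\zeta_je^{-\ii(4i+c)\psi}\big).
\]
Let $g$ be the maximum, over these indices and $1\le s\le M-1$, of the pieces
\begin{equation}\label{eq:piece}
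\rho(x_s)-(-1)^cu_{s,i}-\frac{4kM}{1-\cos\psi}\,D_{jic}(x_s).
\end{equation}
By \emph{row $(s,i)$} of $\lambda$ we mean the coefficients that determine $u_{s,i}$.\\

\noindent{\it The laws}\\

A \emph{type} is a triple $(j,i,\ell)$ with $1\le\ell\le M/2$. There are $n_0=kmM/2$ types. The vector $y(j,i,\ell,c)$ has $\rho=1$ and $\zeta_j=e^{\ii[(4i+c)\psi-(\ell-1)\alpha]}$, and its other entries are zero.

Fix signs $\sigma_{t,j,i,\ell}\in\{-1,1\}$. Independently for each $t$, set $w_t=0$ with probability $1-32\epsilon/M$. Otherwise, draw a uniform type $(j,i,\ell)$ and a fair bit $\chi\in\{0,1\}$, and set
\[
w_t=y(j,i,\ell,c),\qquad c=2\chi+\tfrac12(1-\sigma_{t,j,i,\ell}).
\]
Thus $(-1)^c=\sigma_{t,j,i,\ell}$. These laws form $\mathcal P_{\rm ind}$. Those whose signs do not depend on $t$ form $\mathcal P_{\rm iid}$.\\

\noindent{\it A policy that needs no relaxation}\\

We have $D_{jic}(x_s)=\sum_{t<s}D_{jic}(A^{s-1-t}w_t)$. If $w_t=y(j',i',\ell,c')$, the corresponding term equals $1$ for $j'\ne j$. For $j'=j$ it equals
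\[
1-\cos\big([\,4(i'-i)+c'-c+4m(s-t-\ell)\,]\psi\big).
\]
Since $|4(i'-i)+c'-c|<4m$ and $|s-t-\ell|<M$, the term is zero exactly when $(j',i',\ell,c')=(j,i,s-t,c)$. Otherwise it is at least $1-\cos\psi$.

Call the piece \eqref{eq:piece} \emph{aligned} on a trajectory if $D_{jic}(x_s)=0$. This means that every nonzero $w_t$ with $t<s$ equals $y(j,i,s-t,c)$. If row $(s,i)$ has squared norm at most $2kM$, then $|u_{s,i}|\le\sqrt{2kM(1+2M)}\le3kM$. Since $\rho(x_s)\le M$, such a row makes all of its non-aligned pieces nonpositive.

Now consider the policy
\[
u_{s,i}=2\sum_{\ell=1}^{\min\{s,M/2\}}\ \sum_{j=1}^k\sigma_{s-\ell,j,i,\ell}\,
\mathrm{Re}\big(\zeta_j(w_{s-\ell})\,e^{-\ii[4i\psi-(\ell-1)\alpha]}\big).
\]
Its rows have squared norm at most $2kM$. In an aligned piece, each nonzero past disturbance contributes $1$ to $\rho(x_s)$ and $2\cos(c\psi)\ge1$ to $(-1)^cu_{s,i}$. Hence this policy has $V(\lambda,0)=0$.\\

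\noindent{\it The violation probability of an arbitrary design}\\

Take any $\lambda$, a time $t<M/2$ and a type $(j,i,\ell)$, so that $t+\ell\le M-1$. Consider the four trajectories in which $w_t=y(j,i,\ell,c)$, for $c=0,1,2,3$, and all other disturbances vanish. The four values of $w_t$ lie in order on a circle, so the chord joining $c=0,2$ crosses the chord joining $c=1,3$. An affine function cannot be positive on the first chord and negative on the second. Hence $(-1)^cu_{t+\ell,i}\le0$ for some $c$.

Let $c^*$ be the smallest such $c$. It depends only on row $(t+\ell,i)$, and the corresponding trajectory has $g\ge1$. Call the pair formed by $t$ and $(j,i,\ell)$ \emph{missed} if $(-1)^{c^*}=\sigma_{t,j,i,\ell}$. For a missed pair, that trajectory has probability
\[
\frac{32\epsilon}{2Mn_0}\Big(1-\frac{32\epsilon}{M}\Big)^{M-1}\ge\frac{8\epsilon}{Mn_0}.
\]
Let $Y$ be the fraction of the $Mn_0/2$ pairs that are missed. Distinct pairs give distinct trajectories, so
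\begin{equation}\label{eq:VY}
V(\lambda,h)\ge4\epsilon Y\qquad\text{whenever }h<1 .
\end{equation}

\noindent{\it The three cases}\\

Choose the law uniformly in the relevant family, and let $\lambda$ be the returned policy. The times, types and bits $\chi$ in the data are independent of the signs. Fix one pair. In each case we give an event $\mathcal U$, determined by the times and types, on which row $(t+\ell,i)$ does not change when the sign of that pair is reversed.

In case (i), $\mathcal U$ is the event that the type occurs nowhere in the data. Its complement has probability at most $32\epsilon N/n_0\le1/5$. In case (ii), $\mathcal U$ is the event that the type does not occur at time $t$ in any trajectory. Its complement has probability at most $32\epsilon N/(Mn_0)\le1/5$. In both cases the data do not depend on the sign when $\mathcal U$ occurs.

In case (iii), take $\mathcal U$ as in case (ii). We have $h^\star=0$, and the second program separates into one problem for each row. Row $(s,i)$ of $\lambda^\star$ is the vector of least norm that makes its aligned pieces nonpositive on the data. Indeed, comparison with the policy above shows that this vector has squared norm at most $2kM$, so it satisfies the other constraints too. For $s=t+\ell$, a disturbance of type $(j,i,\ell)$ at a time $t'<s$ with $t'\ne t$ prevents alignment, whatever its sign. One at a time $t'\ge s$ does not affect the row. On $\mathcal U$, the row therefore does not depend on the sign of this type.

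In all three cases, the pair is missed with probability $1/2$ given $\mathcal U$. Hence $\EE Y\ge2/5$. As $Y\le1$, the event $Y>1/4$ has probability at least $(2/5-1/4)/(3/4)=1/5$. By \eqref{eq:VY}, on this event $h\ge1$ or $V>\epsilon$. The bound holds on average over the family, and therefore for at least one of its laws. \qed

\section{Numerical Example}\label{sec:ex}

We evaluate the sample size formulas on the four-mass system of \cite{DGP}; no simulation is involved. Here $n=8$, $m=3$ and $n_w=4$, and the disturbance is i.i.d.\ with independent components. The $\infty$-norm of the four velocities is bounded at each time instant, so $p_y=M$, $p=8M$ and $r=0$. This gives
\[
d=6M^2-2M,\qquad d_1=20M+8 .
\]
The required number of trajectories is therefore of order $M^2$ according to \cite{DGP}. It is of order $M$, up to logarithms, according to Theorem~\ref{th:main}, and polylogarithmic in $M$ according to Corollary~\ref{cor}.

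Table~\ref{tab} uses $\epsilon=0.1$, $\beta=10^{-6}$ and $\delta=1/2$. The value $4614$ is taken from \cite{DGP}. The other entries in its column follow from the fact that $\mathcal B(N,d,\epsilon)<1/2$ requires $N>(d-1)/\epsilon$.

\begin{table}[h]
\centering
\caption{Number of observed trajectories.}\label{tab}
\begin{tabular}{ccc}
\toprule
$M$ & required by the bound of \cite{DGP} & sufficient by \eqref{eq:Ncor}\\
\midrule
$8$ & $4614$ & $3\cdot10^{9}$\\
$10^5$ & $>5.9\cdot10^{11}$ & $5\cdot10^{10}$\\
$10^6$ & $>5.9\cdot10^{13}$ & $7\cdot10^{10}$\\
\bottomrule
\end{tabular}
\end{table}

The table shows both the change in growth rate and the cost of our constants and logarithmic factors, which we have not optimized and which are larger still in \eqref{eq:N}. For short horizons, the bound of \cite{DGP} remains the better numerical certificate.

\begin{thebibliography}{99}

\bibitem{GKM} P.~J. Goulart, E.~C. Kerrigan, J.~M. Maciejowski, Optimization over state feedback policies for robust control with constraints, Automatica 42 (2006).

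\bibitem{DGP} L. Deori, S. Garatti, M. Prandini, A relaxation technique to ensure feasibility in stochastic control with input and state constraints, arXiv:1610.06315 (2016).

\bibitem{CG08} M.~C. Campi, S. Garatti, The exact feasibility of randomized solutions of uncertain convex programs, SIAM J. Optim. 19 (2008).

\bibitem{Zhang} X. Zhang, S. Grammatico, G. Schildbach, P. Goulart, J. Lygeros, On the sample size of random convex programs with structured dependence on the uncertainty, Automatica 60 (2015); arXiv:1502.00803.

\bibitem{GC22} S. Garatti, M.~C. Campi, Risk and complexity in scenario optimization, Math. Program. 191 (2022).

\bibitem{Cal26} G.~C. Calafiore, Foundations and limits of risk guarantees for scenario decisions, arXiv:2612.34351 (2026).

\bibitem{Lor} M. Lorenzen, F. Dabbene, R. Tempo, F. Allg\"ower, Stochastic MPC with offline uncertainty sampling, Automatica 81 (2017).

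\bibitem{MGL} K. Margellos, P. Goulart, J. Lygeros, On the road between robust optimization and the scenario approach for chance constrained optimization problems, IEEE Trans. Automat. Control 59 (2014).

\bibitem{SY} C. Shang, F. You, A data-driven robust optimization approach to scenario-based stochastic model predictive control, arXiv:1807.05146 (2018).

\bibitem{FAST} A. Car\`e, S. Garatti, M.~C. Campi, FAST---Fast algorithm for the scenario technique, Oper. Res. 62 (2014).

\bibitem{Efron} B. Efron, Bootstrap methods: another look at the jackknife, Ann. Statist. 7 (1979).

\bibitem{CD} Y. Cai, C. Daskalakis, Learning multi-item auctions with (or without) samples, in: Proc. FOCS, 2017.

\bibitem{HMS} R. Holzman, S. Moran, A. Shlimovich, Uniform laws of large numbers in product spaces, preprint (2026).

\bibitem{Guo} C. Guo, Z. Huang, Z.~G. Tang, X. Zhang, Generalizing complex hypotheses on product distributions: auctions, prophet inequalities, and Pandora's problem, in: Proc. COLT, 2021.

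\bibitem{Kane} D.~M. Kane, The average sensitivity of an intersection of half spaces, in: Proc. STOC, 2014.

\bibitem{Ball} K. Ball, The reverse isoperimetric problem for Gaussian measure, Discrete Comput. Geom. 10 (1993).

\bibitem{Tal} M. Talagrand, Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem, Geom. Funct. Anal. 3 (1993).

\bibitem{BBL} S. Boucheron, O. Bousquet, G. Lugosi, Theory of classification: a survey of some recent advances, ESAIM Probab. Stat. 9 (2005).

\bibitem{GJ} P.~W. Goldberg, M.~R. Jerrum, Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers, Mach. Learn. 18 (1995).

\end{thebibliography}
\end{document}
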